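# Sharp Triangle Inequalities for Comparing Subspace Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patrikainen and Meilă proved that their clustering error CE is a metric on axis-aligned subspace clusterings. For arbitrarily oriented clusters, CE violates the triangle inequality. We find the exact inequality that takes its place. We first extend CE to clusterings that may be arbitrarily oriented, overlapping, weighted, and soft, all at once. We then prove that $\arcsin\sqrt{\mathrm{CE}}$ is a metric on this class and that the result is optimal: every triangle with sides below $\pi/2$ occurs. The ordinary triangle inequality holds as soon as two of the three clusterings are axis-aligned. Both inequalities have sharp counterparts for any number of clusterings. The proofs rest on a reduction from clusterings to subspaces, and on a sharp version of the principal angle bound of Patrikainen and Meilă that needs no orthogonality.

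**Keywords:** Subspace clustering, Clustering error, Triangle inequality, Principal angles, Cluster validation, Consensus clustering

## 1 Introduction

### 1.1 Subspace Clustering and the Clustering Error

A subspace clustering algorithm reports groups of data points, each with a subspace in which its points resemble one another. A cluster is *axis-aligned* if its subspace is spanned by attributes. Validating such an algorithm, or combining several of its outputs, calls for a distance between clusterings. The triangle inequality lets us draw conclusions from that distance: two outputs that are both near the truth must be near each other.

Patrikainen and Meilă [11] introduced the *clustering error* (CE) for subspace clusterings and proved two basic theorems.

- Their Theorem 1 says that the squared cosines of the principal angles between a subspace $\mathcal F$ and *mutually orthogonal* subspaces $\mathcal G_1,\dots,\mathcal G_k$ add up to at most $\dim\mathcal F$. This justifies their definition of CE for arbitrarily oriented clusterings that are *disjoint*, meaning that clusters with a common data point have orthogonal subspaces.
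- Their Theorem 2 is the triangle inequality for CE. Its proof counts matrix elements, and so applies to axis-aligned clusterings.

They left open how to treat overlapping clusters of arbitrary orientation, and soft clusters. Moreover, the triangle inequality fails for arbitrarily oriented clusterings, even disjoint ones (Section 2.3).

### 1.2 Triangle Inequalities for Related Distances

Horta and Campello [7] review the measures available for biclusterings, which are axis-aligned. Kosub [9] and Bădică and Bădică [1] prove triangle inequalities for generalized Jaccard distances. The results of [1] cover the lattice of subspaces, but they measure overlap by $\dim(\mathcal F\cap\mathcal G)$, which does not distinguish a small nonzero angle from a right angle.

Distances based on principal angles include the chordal distance [4] and its versions for unequal dimensions [16]. Russell [12] describes the possible pairwise overlaps of three projections. These works involve neither a matching of clusters nor a normalization by the union.

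The closest result we know is due to Tripp, Bacallado, Singh, and Hernández-Lobato [13]. They show that $\sqrt{1-T}$ is a metric, where $T(x,y)=\langle x,y\rangle/(\|x\|^2+\|y\|^2-\langle x,y\rangle)$. Applied to projection matrices, this makes $\sqrt{\mathrm{CE}}$ a metric on clusterings that consist of a single hard cluster. Our inequality is stronger even in that case. If two clusterings each have error $1/4$ with respect to a third, the square root gives only the trivial bound $1$ on their mutual error, while our bound is $3/4$.

### 1.3 Contributions of the Article

We give one definition of CE that contains the axis-aligned, overlapping axis-aligned, arbitrarily oriented, and attribute weighted versions of [11], as well as the two open cases above. For this distance we prove the following.

- The angle $\arcsin\sqrt{\mathrm{CE}}$ is a metric, and CE itself obeys the triangle inequality when two of the three clusterings are axis-aligned (Theorem 1). This contains Theorem 2 of [11].
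- No stronger inequality for three clusterings holds in general (Theorem 2).
- The inequality in Theorem 1 of [11] has a sharp extension to non-orthogonal subspaces (Theorem 3).
- Bounding the mutual errors of several clusterings by their errors to a reference is equivalent to a problem about subspaces (Theorem 4).
- The least possible average error of a consensus of $k$ clusterings is an explicit function of their average mutual error (Theorem 5).

### 1.4 Structure of the Article

Section 2 defines the distance. Section 3 treats three clusterings, and Section 4 treats any number. Section 5 concludes. The theorems are proved in three appendices, using only standard linear algebra and elementary probability.

## 2 Comparing General Subspace Clusterings

All matrices are real and all projections are orthogonal. We write $\Pi_W$ for the projection onto $W$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. For projections $P,Q$ we have
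$$0\le \|PQ\|^2=\operatorname{tr}PQ\le\min(\operatorname{tr}P,\operatorname{tr}Q).$$
The number $\operatorname{tr}\Pi_V\Pi_W$ is the sum of the squared cosines of the principal angles between $V$ and $W$.

### 2.1 Size, Union, and Intersection of General Clusters

Let the data have $m$ rows and $p$ attributes. A *cluster* is a nonzero block diagonal matrix $S=S(1)\oplus\dots\oplus S(m)$ whose blocks are positive semidefinite of size $p\times p$. The *hard* cluster $(R,W)$ has $S(a)=\Pi_W$ for rows $a\in R$ and $S(a)=0$ otherwise. Soft memberships and row weights are obtained by scaling the blocks.

A *clustering* $\mathcal S$ is a finite nonempty multiset of clusters, which may overlap in any way. It is *axis-aligned* if all its clusters are diagonal. Its *coverage* is $C=\sum_{S\in\mathcal S}S$, and its size is $|\mathcal S|=\operatorname{tr}C$.

For a positive semidefinite $A$ and $t>0$, let $A^{[t]}$ be the projection onto the span of the eigenvectors with eigenvalue greater than $t$. If $A=\sum_\mu a_\mu v_\mu v_\mu^T$ and $B=\sum_\nu b_\nu w_\nu w_\nu^T$ are spectral decompositions, we define their *intersection size* as
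$$\iota(A,B)=\int_0^\infty \operatorname{tr}\big(A^{[t]}B^{[t]}\big)\,dt=\sum_{\mu,\nu}\min(a_\mu,b_\nu)\,\langle v_\mu,w_\nu\rangle^2. \tag{1}$$
The sum on the right was used by Nussbaum and Szkoła [10] in quantum hypothesis testing.

For clusterings $\mathcal S,\mathcal S'$ with coverages $C,C'$, put
$$|I|=\iota(C,C'),\qquad |U|=|\mathcal S|+|\mathcal S'|-|I|.$$
Pad the two lists of clusters with zero matrices to a common length, and let $D_{max}=\max_\pi\sum_l\iota(S_l,S'_{\pi(l)})$, where $\pi$ ranges over permutations. Since $\iota\ge0$, further padding does not change $D_{max}$. Following [11], we set
$$\mathrm{CE}(\mathcal S,\mathcal S')=\frac{|U|-D_{max}}{|U|}. \tag{2}$$
Computing it takes eigendecompositions of $p\times p$ matrices and one assignment problem.

**Proposition 1.** *CE is symmetric, takes values in $[0,1]$, and vanishes exactly when $\mathcal S=\mathcal S'$.*

### 2.2 Special Cases

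*Disjoint, arbitrarily oriented clusterings.* For projections, $\iota(P,Q)=\operatorname{tr}PQ$. Hard clusters $(R,W)$ and $(R',W')$ therefore have intersection size $|R\cap R'|\sum_j\cos^2\theta_j$, where the $\theta_j$ are the principal angles. The coverage of a disjoint hard clustering is a projection, so $|I|=\operatorname{tr}CC'$ is the sum of all cluster intersection sizes. This is the definition in Section 4.1.2 of [11]. (The numerical example following it there omits the squares. We follow the definition.)

*Overlapping axis-aligned clusterings.* For diagonal matrices, $\iota$ is the sum of the entrywise minima. The coverage counts the clusters containing each matrix element, so $|U|$ and $|I|$ are given by Eqs. 5 and 6 of [11].

*Attribute weighted clusterings.* Represent a row set $R$ with a probability vector $b$ by the blocks $\operatorname{diag}(b)$ on $R$. Its size is $|R|$. Two such clusters have intersection size $|R\cap R'|(1-\frac12\sum_c|b_c-b'_c|)$, as in Section 4.2 of [11].

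One relation from [11] is lost when clusters are both overlapping and arbitrarily oriented: $D_{max}$ may exceed $|I|$. With one row, two lines at angles $\pm45^\circ$ compared with two lines at $\pm30^\circ$ give $|I|=3/2$ and $D_{max}=2\cos^2 15^\circ$. None of our proofs uses $D_{max}\le|I|$.

### 2.3 Example of a Failing Triangle Inequality

Take $m=1$ and $p=2$. Let $\mathcal A,\mathcal B,\mathcal C$ each have one hard cluster, with the lines spanned by $(3,1)$, $(1,0)$, and $(3,-1)$ as subspaces. Two lines at angle $\theta$ have $D_{max}=\cos^2\theta$ and $|U|=2-\cos^2\theta$. Hence
$$\mathrm{CE}(\mathcal A,\mathcal B)=\mathrm{CE}(\mathcal B,\mathcal C)=\frac2{11},\qquad \mathrm{CE}(\mathcal A,\mathcal C)=\frac9{17}>\frac4{11}.$$
A rotation of the plane makes any chosen one of the three clusterings axis-aligned, without changing these values.

## 3 Comparing Three Clusterings

### 3.1 The Clustering Angle

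We define the *clustering angle* as
$$\Theta(\mathcal S,\mathcal S')=\arcsin\sqrt{\mathrm{CE}(\mathcal S,\mathcal S')}\in[0,\pi/2].$$
It is obtained from $1-\mathrm{CE}$ in the same way as the Fubini–Study and Bures angles are obtained from fidelity. It increases with CE, so the two measures rank clusterings identically. Our main result is the following.

**Theorem 1.** *(Triangle inequalities.) Let $\mathcal A,\mathcal B,\mathcal C$ be any clusterings of the same data.*

*(a) We have $\Theta(\mathcal A,\mathcal C)\le\Theta(\mathcal A,\mathcal B)+\Theta(\mathcal B,\mathcal C)$. Thus $\Theta$ is a metric.*

*(b) If some two of the three clusterings are axis-aligned, then $\mathrm{CE}(\mathcal A,\mathcal C)\le \mathrm{CE}(\mathcal A,\mathcal B)+\mathrm{CE}(\mathcal B,\mathcal C)$.*

In terms of $s=\mathrm{CE}(\mathcal A,\mathcal B)$ and $t=\mathrm{CE}(\mathcal B,\mathcal C)$, part (a) says that
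$$\mathrm{CE}(\mathcal A,\mathcal C)\le\Big(\sqrt{s(1-t)}+\sqrt{t(1-s)}\Big)^2\qquad\text{whenever } s+t\le1 .$$
By Section 2.3, "two" cannot be replaced by "one" in part (b).

### 3.2 Optimality of the Clustering Angle

Part (a) is exact already for the disjoint hard clusterings of [11].

**Theorem 2.** *(Realization of angles.) Let $x_0,\dots,x_k\in\mathbb R^n$ be unit vectors, no two of them orthogonal. There are disjoint hard clusterings $\mathcal S_0,\dots,\mathcal S_k$, with one-dimensional clusters, such that $\Theta(\mathcal S_i,\mathcal S_j)=\arccos|\langle x_i,x_j\rangle|$ for all $i,j$.*

Any three numbers in $[0,\pi/2)$ that satisfy the triangle inequalities are the sides of a possibly degenerate spherical triangle. So *three numbers in $[0,\pi/2)$ are the clustering angles of three clusterings if and only if they satisfy the triangle inequalities.* This also determines which rescalings of CE are metrics.

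**Corollary 1.** *Let $f$ be continuous and nondecreasing on $[0,1]$, with $f(0)=0$ and $f>0$ elsewhere. Then $f\circ\mathrm{CE}$ is a metric for all $m$ and $p$ if and only if $\theta\mapsto f(\sin^2\theta)$ is subadditive on $[0,\pi/2]$. In particular, for $\eta>0$, $\mathrm{CE}^\eta$ is a metric for all $m$ and $p$ if and only if $\eta\le1/2$.*

| | CE | $\sqrt{\mathrm{CE}}$ | $\Theta$ |
|---|---|---|---|
| Positive and symmetric | ✓ | ✓ | ✓ |
| Triangle inequality, two clusterings axis-aligned | ✓ | ✓ | ✓ |
| Triangle inequality, all clusterings | – | ✓ | ✓ |
| Triangle inequality characterizes the triples with all errors below 1 | – | – | ✓ |

Table 1: Properties of the clustering error and two of its rescalings.

## 4 Comparing Several Clusterings

### 4.1 Principal Angles without Orthogonality

**Theorem 3.** *Let $\mathcal F$ be a subspace of dimension $r\ge1$, and let $\mathcal G_1,\dots,\mathcal G_k$ be arbitrary subspaces of the same space. Then*
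$$\sum_{i=1}^k\operatorname{tr}\Pi_{\mathcal F}\Pi_{\mathcal G_i}\;\le\; r+\sqrt{\Big(1-\frac1k\Big)\,r\sum_{i\ne j}\operatorname{tr}\Pi_{\mathcal G_i}\Pi_{\mathcal G_j}}\;, \tag{3}$$
*where the last sum is over ordered pairs. For all $r$, $k$, and $c\in[0,r]$, equality is attained by subspaces with $\operatorname{tr}\Pi_{\mathcal G_i}\Pi_{\mathcal G_j}=c$ for all $i\neq j$.*

For mutually orthogonal $\mathcal G_i$ the square root vanishes, and we recover the inequality of [11]. For lines, (3) is the Boas–Bellman inequality [2, 3], with a factor $1-1/k$ that follows from the eigenvalue bounds of Wolkowicz and Styan [15].

### 4.2 Reducing Clusterings to Subspaces

The difficulty with CE is that every pair of clusterings has its own denominator. The next theorem replaces all the denominators by a single one.

To clusterings $\mathcal S_0,\dots,\mathcal S_k$ we attach the array $\sigma_{ij}=1-\mathrm{CE}(\mathcal S_i,\mathcal S_j)$. To projections $\Pi_0\neq0,\Pi_1,\dots,\Pi_k$ we attach the array
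$$\tau_{ij}=\frac{\operatorname{tr}\Pi_i\Pi_j}{\operatorname{tr}\Pi_0}. \tag{4}$$
We say that an array $x$ *$\varepsilon$-fits* an array $y$ if $|x_{0i}-y_{0i}|\le\varepsilon$ for $1\le i\le k$, and $x_{ij}\le y_{ij}+\varepsilon$ for $1\le i<j\le k$.

**Theorem 4.** *(Reduction.) Let $\varepsilon>0$.*

*(a) For any clusterings $\mathcal S_0,\dots,\mathcal S_k$, there are projections whose array $\tau$ $\varepsilon$-fits $\sigma$.*

*(b) For any projections $\Pi_0\ne0,\Pi_1,\dots,\Pi_k$, there are hard clusterings whose array $\sigma$ $\varepsilon$-fits $\tau$.*

So the ways in which $k$ clusterings can be near a reference and far from each other are, up to closure, the same as for subspaces.

### 4.3 Consensus Clustering

Think of $\mathcal S_1,\dots,\mathcal S_k$ as outputs of algorithms, and of $\mathcal S_0$ as a consensus or an unknown true clustering. For $k\ge2$, put
$$e=\frac1k\sum_{i=1}^k\mathrm{CE}(\mathcal S_0,\mathcal S_i),\qquad \delta=\binom k2^{-1}\sum_{1\le i<j\le k}\mathrm{CE}(\mathcal S_i,\mathcal S_j).$$

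**Theorem 5.** *(Consensus bounds.)*

*(a) For arbitrary clusterings,*
$$e\ge\Big(1-\frac1k\Big)\Big(1-\sqrt{1-\delta}\Big). \tag{5}$$
*For every $k\ge2$ and $\delta\in[0,1)$, equality is attained by disjoint hard clusterings.*

*(b) If $\mathcal S_1,\dots,\mathcal S_k$ are axis-aligned and $\mathcal S_0$ is arbitrary, then*
$$e\ge h_k(\delta):=\max_{\ell\in\{1,\dots,k-1\}}\frac{\binom k2\delta-\binom{k-\ell}2}{\ell k}. \tag{6}$$
*For every $k\ge2$ and $\delta\in[0,1]$, the point $(\delta,h_k(\delta))$ is a limit of pairs $(\delta,e)$ attained by ordinary partitions.*

For axis-aligned clusterings, summing the triangle inequalities of [11] gives $e\ge\delta/2$. This is the term $\ell=k-1$ of (6). Even the general bound (5) is larger than $\delta/2$ when $\delta>4(k-1)/k^2$. The counting step behind (6) is that of Johnson [8] and of Dawson and Sankoff [5]. What we add is the treatment of unequal unions and of an arbitrarily oriented reference.

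### 4.4 Example of the Consensus Bounds

Suppose ten outputs have average mutual error $\delta=0.96$. Whatever the true clustering is, (5) shows that their average error is at least $0.72$. If the outputs are axis-aligned, (6) with $\ell=2$ raises this to $0.76$. The triangle inequality, where it applies, gives $0.48$.

## 5 Conclusion

We have extended the clustering error to arbitrarily oriented, overlapping, weighted, and soft clusterings, and found its exact triangle inequality. In general CE behaves like the squared sine of a distance. Methods that need a metric can therefore use $\Theta$ without changing any ranking.

Our inequalities are optimal when the numbers of rows and attributes are unrestricted. The best inequalities for a fixed number of attributes or clusters remain to be found.

## Appendix 1: Proofs for Proposition 1 and Theorem 3

*Proof.* (Proposition 1) Symmetry is clear. Since $A=\int_0^\infty A^{[t]}dt$, Eq. 1 gives $0\le\iota(A,B)\le\min(\operatorname{tr}A,\operatorname{tr}B)$ and
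$$\operatorname{tr}A+\operatorname{tr}B-2\iota(A,B)=\int_0^\infty\|A^{[t]}-B^{[t]}\|^2dt.$$
The right side vanishes exactly when $A=B$. The bound on $\iota$ yields
$$0\le D_{max}\le\min(|\mathcal S|,|\mathcal S'|)\le\max(|\mathcal S|,|\mathcal S'|)\le|U|,$$
so $\mathrm{CE}\in[0,1]$. If $\mathcal S=\mathcal S'$, then $D_{max}=|U|=|\mathcal S|$. Conversely, $\mathrm{CE}=0$ forces $D_{max}=|\mathcal S|=|\mathcal S'|$. For an optimal $\pi$, the nonnegative numbers $\operatorname{tr}S_l+\operatorname{tr}S'_{\pi(l)}-2\iota(S_l,S'_{\pi(l)})$ then sum to zero. Hence $S_l=S'_{\pi(l)}$ for every $l$. □

We derive Theorem 3 from a weighted inequality.

**Proposition 2.** *Let $\Pi_0\ne0,\Pi_1,\dots,\Pi_k$ be projections on $\mathbb R^n$, with array $\tau$ as in (4). For any $\lambda_1,\dots,\lambda_k\ge0$ there is a probability vector $\xi$ such that*
$$\sum_i\lambda_i\tau_{0i}\le\sum_i\lambda_i\xi_i+\sqrt{\Big(1-\sum_i\xi_i^2\Big)\sum_{i\ne j}\lambda_i\lambda_j\tau_{ij}}\,,$$
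*where $i$ and $j$ range over $1,\dots,k$.*

*Proof.* (Proposition 2) Let $r=\operatorname{tr}\Pi_0$, and form the $n\times kn$ matrix $M=[\sqrt{\lambda_1}\Pi_1\ \cdots\ \sqrt{\lambda_k}\Pi_k]$. The range of $M^T\Pi_0$ has dimension at most $r$. Choose a projection $E$ on $\mathbb R^{kn}$ of rank exactly $r$ with $EM^T\Pi_0=M^T\Pi_0$. Split $E$ into $n\times n$ blocks $E_{ij}$ and put $\xi_i=\operatorname{tr}E_{ii}/r$. This is a probability vector. Now
$$r\sum_i\lambda_i\tau_{0i}=\|M^T\Pi_0\|^2=\|EM^T\Pi_0\|^2\le\|EM^T\|^2=\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,\langle E_{ij},\Pi_i\Pi_j\rangle. \tag{7}$$
Since $E_{ii}$ is positive semidefinite, $\langle E_{ii},\Pi_i\rangle\le r\xi_i$. The diagonal terms of (7) thus sum to at most $r\sum_i\lambda_i\xi_i$.

Each $E_{ii}$ has rank at most $r$, so $\|E_{ii}\|^2\ge(\operatorname{tr}E_{ii})^2/r=r\xi_i^2$. Together with $\|E\|^2=r$, this gives
$$\sum_{i\ne j}\|E_{ij}\|^2\le r\Big(1-\sum_i\xi_i^2\Big).$$
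Also $\|\Pi_i\Pi_j\|^2=r\tau_{ij}$. Apply the Cauchy–Schwarz inequality to the off-diagonal terms of (7) and divide by $r$. □

*Proof.* (Theorem 3) Take all $\lambda_i=1$ in Proposition 2 and use $\sum_i\xi_i^2\ge1/k$. Multiplying by $r$ gives (3).

For equality, let $\gamma\in[0,1]$. Choose unit vectors $x_1,\dots,x_k$ with all pairwise inner products equal to $\gamma$, and let $x_0$ be their normalized sum. Then
$$\langle x_0,x_i\rangle^2=\frac{1+(k-1)\gamma}{k}. \tag{8}$$
For $\mathcal F=\mathbb R^r\otimes x_0$ and $\mathcal G_i=\mathbb R^r\otimes x_i$, we have $c=r\gamma^2$, and both sides of (3) equal $r+r(k-1)\gamma$. □

We also need the case $k=2$ with unequal weights. This statement concerns only three projections, the setting of [12], and we do not claim it as new.

**Proposition 3.** *If $\tau_{01}=\cos^2\alpha$ and $\tau_{02}=\cos^2\beta$, where $\alpha,\beta>0$ and $\alpha+\beta<\pi/2$, then $\tau_{12}\ge\cos^2(\alpha+\beta)$.*

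*Proof.* (Proposition 3) Take $\lambda_1=\sin2\beta$, $\lambda_2=\sin2\alpha$, and $L=\lambda_1\cos^2\alpha+\lambda_2\cos^2\beta$. Then
$$L-\lambda_1=2\sin\alpha\cos\beta\cos(\alpha+\beta)>0,\qquad L-\lambda_2=2\sin\beta\cos\alpha\cos(\alpha+\beta)>0.$$
The product of these two numbers is $\lambda_1\lambda_2\cos^2(\alpha+\beta)$. Since $1-\xi_1^2-\xi_2^2=2\xi_1\xi_2$, Proposition 2 gives
$$(L-\lambda_1)\xi_1+(L-\lambda_2)\xi_2\le2\sqrt{\xi_1\xi_2\lambda_1\lambda_2\,\tau_{12}}.$$
The left side is positive, so $\xi_1\xi_2>0$. By the inequality of arithmetic and geometric means, the left side is at least $2\sqrt{\xi_1\xi_2\lambda_1\lambda_2}\cos(\alpha+\beta)$. The claim follows. □

## Appendix 2: Proofs for Theorems 2 and 4

### From Clusterings to Subspaces

We first encode each clustering by two projections, one for its labeled clusters and one for its coverage.

**Proposition 4.** *Let $\mathcal S_0,\dots,\mathcal S_k$ be clusterings. For every large integer $N$ there are projections $P_0,\dots,P_k$ on one space and $Q_0,\dots,Q_k$ on another with the following properties, where*
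$$d_{ij}=\operatorname{tr}P_iP_j,\qquad u_{ij}=\operatorname{tr}Q_i+\operatorname{tr}Q_j-\operatorname{tr}Q_iQ_j.$$

1. *$\operatorname{tr}P_0=\operatorname{tr}Q_0=:b>0$, all $u_{ij}$ are positive, and $d_{0i}\le b\le u_{0i}$.*
2. *As $N\to\infty$, each $d_{ij}/u_{ij}$ converges to a limit that is at most $\sigma_{ij}$. The limit equals $\sigma_{ij}$ when $i=0$.*
3. *If $\mathcal S_i$ is axis-aligned, then $P_i$ and $Q_i$ are diagonal.*

*Proof.* (Proposition 4) Pad all the clusterings to a common length. Fix an order of the clusters of $\mathcal S_0$, and order the clusters $S_{i,l}$ of each $\mathcal S_i$ so that the identity is an optimal matching with $\mathcal S_0$. Put $A_i=\bigoplus_lS_{i,l}$ and $C_i=\sum_lS_{i,l}$. Then $\operatorname{tr}A_i=\operatorname{tr}C_i=|\mathcal S_i|$, and
$$\iota(A_i,A_j)=\sum_l\iota(S_{i,l},S_{j,l})\le D_{max}(\mathcal S_i,\mathcal S_j),$$
with equality when $i=0$.

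Let $T$ be an integer exceeding all eigenvalues of all $A_i$ and $C_i$, and set
$$P_i=\bigoplus_{n=1}^{NT}A_i^{[n/N]},\qquad Q_i=\bigoplus_{n=1}^{NT}C_i^{[n/N]}.$$
For $a\in[0,T]$, the number of indices $n$ with $n/N<a$ differs from $Na$ by at most one. Hence, for all $i,j$, including $i=j$,
$$\operatorname{tr}P_iP_j=N\iota(A_i,A_j)+O(1),\qquad \operatorname{tr}Q_iQ_j=N\iota(C_i,C_j)+O(1). \tag{9}$$
In particular, the integer $\operatorname{tr}P_0-\operatorname{tr}Q_0$ stays bounded. If it is negative, append to $P_0$ an identity block that removes the difference, and append a zero block of the same size to the other $P_i$. If it is positive, do the same with the $Q_i$. This preserves (9).

Now $u_{ij}/N$ tends to the union size of $\mathcal S_i$ and $\mathcal S_j$, which is positive, and property 2 follows. The inequalities $d_{0i}\le b\le u_{0i}$ follow from $\operatorname{tr}PQ\le\min(\operatorname{tr}P,\operatorname{tr}Q)$. Property 3 holds by construction. □

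**Proposition 5.** *For projections $X_0,X_1,X_2$, let*
$$\Delta=\operatorname{tr}X_1X_2-\operatorname{tr}X_0X_1-\operatorname{tr}X_0X_2+\operatorname{tr}X_0,\qquad Y_i=(\mathrm{Id}-X_0)X_iX_0.$$

*(a) If some two of the three projections commute, then $\Delta\ge0$.*

*(b) In all cases, $\Delta\ge2\langle Y_1,Y_2\rangle$ and $\|Y_i\|^2\le\operatorname{tr}X_i-\operatorname{tr}X_0X_i$.*

*Proof.* (Proposition 5) Expanding the products shows that
$$\Delta=\operatorname{tr}\big[X_1(\mathrm{Id}-X_0)X_2\big]+\operatorname{tr}\big[(\mathrm{Id}-X_1)X_0(\mathrm{Id}-X_2)\big].$$
In case (a), each trace has two commuting factors, and a cyclic shift makes them adjacent. Their product is a projection. Each term is thus the trace of a product of two projections, which is nonnegative.

For (b), split the space into the range and the kernel of $X_0$. Identifying $Y_i$ with its only nonzero block, write
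$$X_i=\begin{pmatrix}G_i&Y_i^T\\ Y_i&H_i\end{pmatrix}.$$
The matrices $\mathrm{Id}-G_i$ and $H_i$ are positive semidefinite, so
$$\Delta=\operatorname{tr}\big[(\mathrm{Id}-G_1)(\mathrm{Id}-G_2)\big]+\operatorname{tr}H_1H_2+2\langle Y_1,Y_2\rangle\ge2\langle Y_1,Y_2\rangle.$$
Finally, $X_i^2=X_i$ gives $Y_iY_i^T=H_i-H_i^2$. Hence $\|Y_i\|^2\le\operatorname{tr}H_i=\operatorname{tr}X_i-\operatorname{tr}X_0X_i$. □

For the triple $Q_0,Q_i,Q_j$ of Proposition 4, the quantity $\Delta$ is
$$\Delta=u_{0i}+u_{0j}-b-u_{ij}. \tag{10}$$
The next proposition is the key step. It absorbs the union sizes into a family of lines.

**Proposition 6.** *In the setting of Proposition 4, there are unit vectors $z_0,\dots,z_k$ such that*
$$\langle z_0,z_i\rangle^2=\frac b{u_{0i}}\quad(1\le i\le k),\qquad \langle z_i,z_j\rangle^2\le\frac b{u_{ij}}\quad(1\le i<j\le k).$$

*Proof.* (Proposition 6) For $i\ge1$, put
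$$w_i=\frac b{u_{0i}}\in(0,1],\qquad Y_i=(\mathrm{Id}-Q_0)Q_iQ_0,\qquad y_i=\frac{w_i}{\sqrt b}\,Y_i.$$
Proposition 5(b) gives $\|Y_i\|^2\le u_{0i}-b$, so $\|y_i\|^2\le w_i(1-w_i)\le1-w_i$. It follows that $w_i(1+\|y_i\|^2)\le w_i(2-w_i)\le1$.

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and regard the $y_i$ as vectors. By the last inequality, there are $c_i\ge0$ for which
$$z_0=(1,0,0),\qquad z_i=\big(\sqrt{w_i},\ \sqrt{w_i}\,y_i,\ c_ie_i\big)$$
are unit vectors. Clearly $\langle z_0,z_i\rangle^2=w_i$.

Fix $1\le i<j\le k$, and let $\rho=\langle y_i,y_j\rangle$ and $h=(1+\rho)^2$. Then $\langle z_i,z_j\rangle^2=w_iw_jh$, and $\rho^2\le(1-w_i)(1-w_j)$ by the Cauchy–Schwarz inequality. Proposition 5(b) and (10) give
$$u_{ij}\le u_{0i}+u_{0j}-b-2\langle Y_i,Y_j\rangle.$$
Multiplying by $w_iw_j/b$, we obtain
$$\frac{w_iw_ju_{ij}}b\le1-(1-w_i)(1-w_j)-2\rho\le1-\rho^2-2\rho=2-h.$$
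Therefore $\langle z_i,z_j\rangle^2\,u_{ij}/b\le h(2-h)\le1$. □

*Proof.* (Theorem 4(a)) Use Propositions 4 and 6, and set $\Pi_i=P_i\otimes z_iz_i^T$. These are projections, $\operatorname{tr}\Pi_0=b$, and $\tau_{ij}=d_{ij}\langle z_i,z_j\rangle^2/b$. Thus $\tau_{0i}=d_{0i}/u_{0i}$, and $\tau_{ij}\le d_{ij}/u_{ij}$ for $1\le i<j\le k$. Now take $N$ large. □

### From Subspaces to Clusterings

In the opposite direction, we must keep the matching from exploiting overlaps between clusters with different labels. We do this by taking lines of a finite plane as row sets. For a prime $q$ and $t,c\in\mathbb Z_q$, let
$$L_{t,c}=\{(x,tx+c):x\in\mathbb Z_q\}\subset\mathbb Z_q^2.$$
Each line has $q$ points. The lines of one slope $t$ partition the plane, and two distinct lines share at most one point.

**Proposition 7.** *Let $F_{i,t}$, for $0\le i\le k$ and $1\le t\le T$, be projections of rank $r\ge1$ on $\mathbb R^p$. Suppose that $\sum_tF_{i,t}$ does not depend on $i$, and that $\operatorname{tr}F_{i,t}F_{j,t}=r\kappa_{ij}$ does not depend on $t$. For a prime $q>T$, let $\mathcal S_i$ consist of the $Tq$ hard clusters $(L_{t,c},\operatorname{range}F_{i,t})$ on the row set $\mathbb Z_q^2$. Then*
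$$\kappa_{ij}\le1-\mathrm{CE}(\mathcal S_i,\mathcal S_j)\le\max(\kappa_{ij},1/q).$$

*Proof.* (Proposition 7) Every block of the coverage of $\mathcal S_i$ equals $\sum_tF_{i,t}$. All coverages are therefore equal, and $|U|=Tq^2r$ for every pair. Two clusters with the same label $(t,c)$ have intersection size $qr\kappa_{ij}$. Two clusters with different labels share at most one row, so their intersection size is at most $r$. Hence
$$Tq\cdot qr\kappa_{ij}\le D_{max}\le Tq\cdot\max(qr\kappa_{ij},r).$$
Divide by $|U|$. □

*Proof.* (Theorem 2) We use anticommuting matrices, as in Tsirelson's construction of quantum correlations [14]. Let
$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \Gamma_a=Z^{\otimes(a-1)}\otimes X\otimes\mathrm{Id}_2^{\otimes(n-a)}\quad(1\le a\le n).$$
The $\Gamma_a$ are symmetric matrices of size $p=2^n$. They square to the identity and anticommute pairwise. So $O(x)=\sum_ax(a)\Gamma_a$ satisfies
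$$O(x)O(y)+O(y)O(x)=2\langle x,y\rangle\,\mathrm{Id}.$$
In particular, each $O(x_i)$ is orthogonal. The two products on the left are transposes of each other, so they have the same diagonal. Hence the columns $v_{i,t}$ of $O(x_i)$ satisfy $\langle v_{i,t},v_{j,t}\rangle=\langle x_i,x_j\rangle$.

Apply Proposition 7 with $T=p$ and $F_{i,t}=v_{i,t}v_{i,t}^T$. Here $\sum_tF_{i,t}=\mathrm{Id}$ and $\kappa_{ij}=\langle x_i,x_j\rangle^2>0$. If $q$ is large enough that $1/q\le\min\kappa_{ij}$, then $1-\mathrm{CE}(\mathcal S_i,\mathcal S_j)=\langle x_i,x_j\rangle^2$ for all $i,j$. Two clusters of $\mathcal S_i$ with a common row have different slopes, and hence orthogonal subspaces. So each $\mathcal S_i$ is disjoint. □

*Proof.* (Theorem 4(b)) Let $r=\operatorname{tr}\Pi_0$. We first make all ranks equal to $r$. For $i\ge1$, replace $\Pi_i$ by the projection $\Pi_i'$ onto the range of $\Pi_i\Pi_0$, which has rank at most $r$. We have $\Pi_i'\preceq\Pi_i$ and $\Pi'_i\Pi_0=\Pi'_i\Pi_i\Pi_0=\Pi_i\Pi_0$. Thus $\tau_{0i}$ is unchanged, and no $\tau_{ij}$ increases. Next raise each rank to $r$ using new coordinates, a separate set for each $i$. This changes no $\tau_{ij}$ with $i\ne j$.

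Call the resulting projections $\Pi_i''$, with $\Pi_0''$ the extension of $\Pi_0$ by zero. Let $g_1,\dots,g_T$ be all the signed permutation matrices of the enlarged space, and put $F_{i,t}=g_t\Pi_i''g_t^T$. The sum $\sum_tF_{i,t}$ commutes with every $g_t$, so it is a multiple of the identity. Its trace is $Tr$, so it does not depend on $i$. Also $\operatorname{tr}F_{i,t}F_{j,t}=\operatorname{tr}\Pi_i''\Pi_j''$. Apply Proposition 7 with a prime $q>\max(T,1/\varepsilon)$. □

## Appendix 3: Proofs for Theorem 1, Corollary 1, and Theorem 5

### Triangle Inequalities

*Proof.* (Theorem 1) Put $\mathcal S_0=\mathcal B$, $\mathcal S_1=\mathcal A$, and $\mathcal S_2=\mathcal C$.

(a) Let $\alpha=\Theta(\mathcal A,\mathcal B)$ and $\beta=\Theta(\mathcal B,\mathcal C)$. If $\alpha=0$ or $\beta=0$, the claim follows from Proposition 1. If $\alpha+\beta\ge\pi/2$, it is trivial. In the remaining case, apply Theorem 4(a). For small $\varepsilon$ we have $\tau_{01}=\cos^2\alpha_\varepsilon$ and $\tau_{02}=\cos^2\beta_\varepsilon$, where $\alpha_\varepsilon$ and $\beta_\varepsilon$ are positive, have sum below $\pi/2$, and tend to $\alpha$ and $\beta$ as $\varepsilon\to0$. By Proposition 3,
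$$\cos^2\Theta(\mathcal A,\mathcal C)+\varepsilon\ge\tau_{12}\ge\cos^2(\alpha_\varepsilon+\beta_\varepsilon).$$
Letting $\varepsilon\to0$ gives $\Theta(\mathcal A,\mathcal C)\le\alpha+\beta$. The other metric axioms follow from Proposition 1.

(b) Take the projections of Proposition 4. Two of the $P_i$ are diagonal, and so are two of the $Q_i$. Applying Proposition 5(a) to both triples gives
$$d_{12}\ge d_{01}+d_{02}-b,\qquad u_{12}\le u:=u_{01}+u_{02}-b.$$
We now pass to a common denominator, as in Gilbert's proof for the Jaccard distance [6]. Since $d_{12}\ge0$ and $u\ge u_{0i}\ge d_{0i}$,
$$1-\frac{d_{12}}{u_{12}}\le1-\frac{d_{12}}{u}\le\frac{(u_{01}-d_{01})+(u_{02}-d_{02})}{u}\le\Big(1-\frac{d_{01}}{u_{01}}\Big)+\Big(1-\frac{d_{02}}{u_{02}}\Big).$$
As $N\to\infty$, the left side tends to at least $\mathrm{CE}(\mathcal A,\mathcal C)$, and the right side tends to $\mathrm{CE}(\mathcal A,\mathcal B)+\mathrm{CE}(\mathcal B,\mathcal C)$. □

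*Proof.* (Corollary 1) Let $\varphi(\theta)=f(\sin^2\theta)$, so that $f\circ\mathrm{CE}=\varphi\circ\Theta$. Suppose $\varphi$ is subadditive. With $\alpha,\beta$ as above and $\beta'=\min(\beta,\pi/2-\alpha)$, Theorem 1(a) and monotonicity give
$$\varphi(\Theta(\mathcal A,\mathcal C))\le\varphi(\alpha+\beta')\le\varphi(\alpha)+\varphi(\beta).$$
Conversely, Theorem 2 realizes the angles $\alpha$, $\beta$, and $\alpha+\beta$ whenever $\alpha+\beta<\pi/2$. So if $f\circ\mathrm{CE}$ is a metric, then $\varphi(\alpha+\beta)\le\varphi(\alpha)+\varphi(\beta)$ in this range. Continuity covers $\alpha+\beta=\pi/2$.

For $\eta\le1/2$, the function $\varphi(\theta)=\sin^{2\eta}\theta$ is concave and vanishes at $0$, so it is subadditive. For $\eta>1/2$ it is not, since $\varphi(2\theta)/\varphi(\theta)\to2^{2\eta}>2$ as $\theta\to0$. □

### Consensus Bounds

*Proof.* (Theorem 5(a)) Apply Theorem 3 to the projections of Theorem 4(a), divide by $r=\operatorname{tr}\Pi_0$, and let $\varepsilon\to0$. We get
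$$k(1-e)\le1+\sqrt{\Big(1-\frac1k\Big)k(k-1)(1-\delta)}=1+(k-1)\sqrt{1-\delta},$$
which is (5). For equality, apply Theorem 2 to the vectors in (8) with $\gamma=\sqrt{1-\delta}>0$. □

*Proof.* (Theorem 5(b)) Take the projections of Proposition 4. For $i\ge1$, both $P_i$ and $Q_i$ are diagonal. By Proposition 5(a) and (10), for $1\le i<j\le k$,
$$b\,u_{ij}\le b(u_{0i}+u_{0j}-b)\le u_{0i}u_{0j}. \tag{11}$$
The second step holds because $(u_{0i}-b)(u_{0j}-b)\ge0$.

Choose a coordinate $x$ with probability $(P_0)_{xx}/b$, which is at most $1/b$. Independently of $x$ and of each other, toss $k$ coins, the $i$th showing heads with probability $b/u_{0i}$. Let $\mathcal E_i$ be the event that $(P_i)_{xx}=1$ and coin $i$ shows heads. By (11),
$$\Pr(\mathcal E_i)=\frac{d_{0i}}{u_{0i}},\qquad \Pr(\mathcal E_i\cap \mathcal E_j)\le\frac{d_{ij}}b\cdot\frac{b^2}{u_{0i}u_{0j}}\le\frac{d_{ij}}{u_{ij}}.$$
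Let $V$ be the number of events that occur. Since $V$ is an integer, $(V-\ell)(V-\ell-1)\ge0$. Equivalently,
$$\binom V2\ge\ell V-\binom{\ell+1}2. \tag{12}$$
Taking expectations and letting $N\to\infty$ gives
$$\binom k2(1-\delta)\ge\ell k(1-e)-\binom{\ell+1}2. \tag{13}$$
Since $\binom k2-\ell k+\binom{\ell+1}2=\binom{k-\ell}2$, this is (6).

For sharpness, it suffices to treat a rational target $\delta_*\in[0,1]$, because $h_k$ is continuous. Choose $\ell\in\{1,\dots,k-1\}$ with
$$\binom\ell2\le\binom k2(1-\delta_*)\le\binom{\ell+1}2.$$
There is a finite list $\Omega$ of subsets $\omega\subseteq\{1,\dots,k\}$, each of size $\ell$ or $\ell+1$, over which $\binom{|\omega|}2$ has average $\binom k2(1-\delta_*)$. Let $\pi_i$ be the fraction of these sets that contain $i$, and $\pi_{ij}$ the fraction that contain both $i$ and $j$.

For a prime $q>k$, take one attribute and the rows $\Omega\times\mathbb Z_q^2$. Let $\mathcal S_0$ have a single cluster containing all rows. Let $\mathcal S_i$ consist of one large cluster $\{\omega:i\in\omega\}\times\mathbb Z_q^2$ and the $q$ small clusters $\{\omega:i\notin\omega\}\times L_{i,c}$, with empty clusters omitted. These are partitions, so $|U|=|\Omega|q^2$ for every pair.

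Each small cluster has at most $|\Omega|q$ rows, so $\sigma_{0i}\to\pi_i$ as $q\to\infty$. For $1\le i<j\le k$, the two large clusters share $\pi_{ij}|\Omega|q^2$ rows. A matching has at most two pairs of a large and a small cluster, each contributing at most $|\Omega|q$. It has at most $q$ pairs of small clusters, each contributing at most $|\Omega|$. Hence $\sigma_{ij}\to\pi_{ij}$.

Consequently $\delta\to\delta_*$, and $k(1-e)$ tends to the average of $|\omega|$. Inequality (12) is an equality for $V=\ell$ and $V=\ell+1$, so (13) is an equality in the limit. The limit of $e$ is therefore one of the terms in the maximum defining $h_k(\delta_*)$. By (6), it equals $h_k(\delta_*)$. □
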